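# Hiding a drifting parameter from an eavesdropper over an infinite horizon: an exact condition on the regressor subspaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Privacy; Stochastic regression model; Time-varying parameter; Secret key agreement

**Abstract.** Private distributed adaptive filters usually add noise to their messages, so the privacy loss accumulates and the accuracy deteriorates. We show that the random drift of the parameter can itself supply privacy for all time. We assume that the drift is nondegenerate with a small rate $\gamma$, that the noise is weakly dependent, and that each agent's regressors lie in and persistently excite a fixed known subspace. The data may be non-stationary and generated by local feedback. An outside eavesdropper with unlimited computing power hears every message, and the agents share no initial secret. Suppose that the subspaces span the parameter space, and that whenever the agents are split into two groups, the spans of the groups intersect nontrivially. We construct an algorithm whose entire infinite transcript is $\varepsilon$-close to pure noise and removes at most a fraction $\varepsilon^2$ of the variance of any function of the data. These guarantees use the randomness of the drift and are not worst-case differential privacy. After a warm-up logarithmic in $1/\varepsilon$, every agent tracks with error $O(\sqrt\gamma)$, with a constant independent of $\varepsilon$. For algorithms that must handle all such drifts, the subspace condition is also necessary, and the error order cannot be improved by adding agents.

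## 1. Introduction

### 1.1. Background

Consider $n\ge2$ agents that observe a common time-varying parameter $\xi_k\in\mathbb R^m$ through

$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad \xi_k=\xi_{k-1}+\gamma\omega_k,\qquad k\ge1. \tag{1}$$

Agent $i$ sees the regressor $x_{k,i}$ and the output $y_{k,i}$. The disturbance $d_{k,i}$ and the drift $\omega_k$ are unobserved, and $\gamma>0$ is the rate of variation. A single agent typically excites only some directions of $\mathbb R^m$. Under a cooperative excitation condition, exchanging estimates lets every agent track with error $O(\sqrt\gamma)$, even for dependent and non-stationary regressors [2].

Because the parameter keeps moving, the exchange never ends. Anyone who listens to it collects an ever longer record of the parameter and the local data. We ask when the agents can track forever while this record remains useless to the listener.

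### 1.2. Related works

Chen, Gan, Xie and Lü [1] add Laplace noise to a consensus normalized least mean squares filter. With the regressors held fixed, each iteration is $\varepsilon$-differentially private against output changes of size $\delta$. The guarantee for $K$ iterations is $K\varepsilon$, and the error bound contains a term of order $\delta/\varepsilon$. They leave privacy over infinitely many iterations as future work. They also point out that the parameter itself may be sensitive, although their messages are noisy estimates of it. Differentially private filtering [3] and private tracking of evolving data [4] likewise release the tracked quantity.

Methods that hide a trajectory use an additional resource. State-secrecy codes [5] need the eavesdropper to miss a packet, the schemes in [6] use a wiretap channel, and the masks in [7] are set up over encrypted links. None of these resources is available here.

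The closest ideas come from information theory. Correlated observations can be turned into secret keys by public discussion [8,9], and the use of a plant state for this purpose was proposed in [10]. For i.i.d. finite-alphabet sources with a known law, the multiterminal key capacity is known [11]. It vanishes exactly when the terminals split into independent groups [12], and it determines which functions can be computed secretly in long blocks [13].

We also borrow linear coding of sums [14], privacy amplification by hashing [15], and the idea that error-correcting messages can hide every function of a source [16]. Our privacy criteria follow noiseless privacy [17] and maximal correlation secrecy [18]. To our knowledge, no earlier result gives causal tracking over an infinite horizon with such guarantees for unbounded, dependent data of unknown law.

### 1.3. Challenges and contributions

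We assume that the regressors of agent $i$ lie in a fixed known subspace $S_i$ and excite it persistently. The drift is assumed slow and nondegenerate, and the noise weakly dependent (Section 3). The decisive condition is

$$\sum_{i=1}^n S_i=\mathbb R^m,\qquad \Big(\sum_{i\in I}S_i\Big)\cap\Big(\sum_{i\notin I}S_i\Big)\ne\{0\}\quad\text{for all }\emptyset\ne I\subsetneq\{1,\dots,n\}. \tag{2}$$

In this setting we prove the following.

- Under (2), one algorithm protects the outputs, the regressors and the parameter over the infinite horizon, at any prescribed level $\varepsilon$ (Theorem 1).
- Its error is at most $C\sqrt\gamma$ after $C\gamma^{-1}\log(1/(\gamma\varepsilon))$ steps, with $C$ independent of $\varepsilon$ (Theorem 2). Stronger privacy only lengthens the warm-up in this bound.
- If the subspaces span but the second part of (2) fails, there is a Gaussian drift for which the eavesdropper tracks as well as the agents, up to a constant, under every algorithm (Theorem 3).
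- On a Gaussian system, every private algorithm has mean square error of order at least $\gamma$, however large the network is (Theorem 4).

There are three main difficulties. Two agents may have no observed direction in common, so a secret must be extracted from a linear relation among several agents. The messages used for this extraction must themselves be uninformative, although the law of the data is unknown. Finally, the drift creates secrets at a rate of only order $\gamma$, and this must pay for a fixed-schedule description of an unbounded trajectory.

The scope differs from [1] in two ways. Our guarantees concern an outside eavesdropper and use the randomness of the drift, whereas those of [1] are worst-case in the outputs. Our excitation assumption is also a special case of the one in [1], because the subspaces are fixed.

Section 2 gives the algorithm, and Section 3 the definitions and assumptions. Sections 4 and 5 prove privacy and stability. Section 6 contains the converse results, Section 7 gives examples, and Section 8 concludes.

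## 2. Problem formulation

### 2.1. Some preliminaries

#### 2.1.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$, and $G^\dagger$ for the pseudoinverse of $G$. The total variation distance is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. For a prime $q$, $\mathbb F_q$ is the field of integers modulo $q$.

A *system* is a process (1) in which $\xi_k,x_{k,i},d_{k,i}$ are adapted to a filtration $\{\mathcal F_k\}$ and $x_{k,i}\in S_i$. Let $P_i$ be the orthogonal projection onto $S_i$, and put

$$S_I=\sum_{i\in I}S_i,\qquad X_{k,i}=\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}.$$

#### 2.1.2. Network and eavesdropper

The communication graph is undirected and connected. A message can therefore be broadcast by relaying within $n$ steps, and relaying reveals nothing new.

Each agent has private random numbers. These are independent across agents and independent of $\mathcal F_\infty$. In an *algorithm*, a prescribed finite sequence of agents speaks at each time. Every message of agent $i$, and its estimate $\hat\xi_{k,i}$, is a measurable function of its own data so far, its random numbers and earlier messages.

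The eavesdropper knows the algorithm and the law of the system. It sees the transcript $T_k$ of all messages up to time $k$. We write $T$ for the infinite transcript.

#### 2.1.3. Circuits

A *circuit* consists of distinct agents $i_0,\dots,i_r$, with $r\ge1$, and vectors $v_j\in S_{i_j}$ such that $v_0+\dots+v_r=0$ and any $r$ of the vectors are linearly independent. In particular $r\le m$.

**Lemma 1.** *Under (2), there is a tree on $\{1,\dots,n\}$ such that the endpoints of each edge belong to a common circuit.*

**Proof.** It suffices to find, for each nonempty proper set $I$, a circuit that meets both $I$ and $I^c$. By (2), there are $u_i\in S_i$ with $\sum_iu_i=0$ and $\sum_{i\in I}u_i\neq0$.

The space $\{\lambda\in\mathbb R^n:\sum_i\lambda_iu_i=0\}$ is spanned by its nonzero elements of minimal support. Indeed, the support of any other nonzero element can be reduced by subtracting a multiple of one of them. Hence some element $\lambda$ of minimal support has $\sum_{i\in I}\lambda_iu_i\ne0$. Its support meets both $I$ and $I^c$. By minimality, the vectors $\lambda_iu_i$ on this support form a circuit. ∎

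The tree need not be a subgraph of the communication graph. We call its $2(n-1)$ directed edges *links*. For each link, fix a circuit in which $i_1$ is the sender, $i_0$ is the receiver, and $\|v_j\|\le1$. Fix $\kappa\in(0,1]$ such that, for every link,

$$\Big\|\sum_{j=1}^r\lambda_jv_j\Big\|\ge\kappa\|\lambda\|_1,\qquad\lambda\in\mathbb R^r. \tag{3}$$

Also fix a basis of $\mathbb R^m$ made of unit vectors $b$, each lying in the subspace of some agent, called its *owner*.

### 2.2. Algorithm design

The agents of a circuit can estimate the numbers $v_j^\top\xi_k$, which sum to zero. After a sufficiently long wait, the drift makes the low-order digits of these numbers unpredictable, while their sum remains predictable. The algorithm converts this difference into one-time pads.

The design constants $\alpha_0>0$, the integers $M,\Lambda,\nu$ and the prime $q$ are chosen in Section 3.3, independently of $\gamma$ and $\varepsilon$. Put

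$$B=\lceil1/\gamma\rceil,\qquad \Delta=\Lambda\gamma\sqrt B,\qquad L=\Lambda^2MB,\qquad \vartheta=1/\log_2q .$$

Time is divided as follows.

- A *slot* consists of $L$ steps.
- A *frame* consists of $2(n-1)\nu$ slots, with $\nu$ slots assigned to each link.
- *Epoch* $t\ge1$ consists of $J_t$ frames, where $J_t$ is the least power of two with

$$J_t\ge2\log_2\frac{11\sqrt n\,q^{2m}\,t}{\gamma\varepsilon}. \tag{4}$$

Thus $J_t\le J_{t+1}\le2J_t$, and each link has $N_t=\nu J_t$ slots in epoch $t$.

Let $\mathcal Z\subset\mathbb F_q$ consist of the residues of the integers in $(-2(m+1),m+1]$. Let $\mathcal E_t$ be the set of vectors in $\mathbb F_q^{N_t}$ with at most $\vartheta N_t$ entries outside $\mathcal Z$.

---

**Algorithm 1.** Distributed tracking with pads extracted from the drift

**Step 1 (local estimation).** Set $z_{0,i}=0$. At the end $\tau$ of each slot, agent $i$ forms $G_{\tau,i}=\sum_{k=\tau-B+1}^{\tau}X_{k,i}$. The agent is called *excited* if $G_{\tau,i}\ge\alpha_0BP_i$. It sets

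$$z_{\tau,i}=G_{\tau,i}^\dagger\sum_{k=\tau-B+1}^{\tau}\frac{x_{k,i}y_{k,i}}{1+\|x_{k,i}\|^2}$$

if it is excited, and $z_{\tau,i}=z_{\tau-L,i}$ otherwise.

**Step 2 (symbols).** At the end of a slot assigned to a link, each agent $i_j$ of the link's circuit stores a symbol in $\mathbb F_q$. The symbol is $\lfloor v_j^\top z_{\tau,i_j}/\Delta\rfloor\bmod q$ if the agent is excited, and a fresh uniform symbol otherwise.

For a pair $\sigma=(\text{epoch }t,\text{ link})$, this gives columns $c_0,\dots,c_r\in\mathbb F_q^{N_t}$. Write $A_\sigma=[c_1,\dots,c_r]$ and $\bar c=c_0+\dots+c_r$.

All communication consists of *records*. To issue a record for $\sigma$ with digit $\mu\in\mathbb F_q$, the sender broadcasts a fresh uniform row vector $g\in\mathbb F_q^{N_t}$, called the *seed*. Agents $i_1,\dots,i_r$ then broadcast their respective entries of

$$gA_\sigma+(\mu,0,\dots,0). \tag{5}$$

These entries sum to $g(\bar c-c_0)+\mu$.

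**Step 3 (reconciliation).** After epoch $t$, each link issues $\lceil N_t\log_q(24(m+1))\rceil$ records with $\mu=0$. From each of them the receiver obtains $g\bar c$. Its guess of $\bar c$ is the first element of $\mathcal E_t$ consistent with these values, or zero if there is none. It uses this guess to read the digits of all later records for $\sigma$.

**Step 4 (transmission).** In epoch $t\ge2$, let $\tau_j$ be the end of frame $j\in\{0,\dots,J_t-1\}$. For each basis vector $b$, its owner $i$ computes $Z_j=\lfloor b^\top z_{\tau_j,i}/\sqrt\gamma\rfloor$. Put

$$U_0=Z_0,\quad \ell_0=J_t,\qquad U_j=Z_j-Z_{j-2^s},\quad \ell_j=s+1\quad(j\ge1),$$

where $2^s$ is the largest power of two dividing $j$. The $\ell_j$ base-$q$ digits of $U_j\bmod q^{\ell_j}$ are passed outward from the owner along the tree. Each digit uses one record on each link it crosses, built from the symbols of epoch $t-1$.

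**Step 5 (estimation).** Each agent takes the representative $\hat U_j$ of least absolute value of the residue it holds. It sets $\hat Z_0=\hat U_0$ and $\hat Z_j=\hat Z_{j-2^s}+\hat U_j$. Its estimate solves the $m$ equations $b^\top\hat\xi_{k,i}=\sqrt\gamma\hat Z_j$, one for each $b$, for the last completely received frame. Before the first such frame, the estimate is zero.

---

The schedule and the message lengths do not depend on the data. The communication for one frame takes at most $2n^2$ steps. The dyadic indexing in Step 4 is that of a binary indexed tree [19], and it gives

$$\sum_{j=0}^{J_t-1}\ell_j\le J_t+J_t\sum_{s\ge0}(s+1)2^{-s-1}=3J_t. \tag{6}$$

## 3. Definitions and assumptions

### 3.1. Definitions

**Definition 1.** An algorithm is *$\varepsilon$-private* on a class of systems if the following hold.

**(P1)** The laws of $T$ under any two systems of the class are within total variation distance $\varepsilon$.

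**(P2)** For each system of the class and every square-integrable $\mathcal F_\infty$-measurable random variable $\varphi$,

$$\mathbb E\big(\varphi-\mathbb E[\varphi\mid T]\big)^2\ge(1-\varepsilon^2)\operatorname{Var}\varphi .$$

**Remark 1.** Property (P1) hides which system is running, and (P2) hides its realization. In (P2), $\varphi$ may be an output, a coordinate of a regressor or of $\xi_k$, or the indicator of any event concerning the whole trajectory. The eavesdropper may use all past and future messages to estimate it.

### 3.2. Assumptions

Fix *model constants* $p\ge1$, $C_0\ge1$, $a\in(0,1]$, $\alpha>0$ and an integer $l\ge1$. The agents know these constants, $\gamma$ and the subspaces. They do not know the law of the system.

**Assumption 1 (nondegenerate drift).** For all $t\ge0$ and $h\ge1$, the sum $W=\sum_{k=t+1}^{t+h}\omega_k$ satisfies $\mathbb E[\|W\|^{2p}\mid\mathcal F_t]\le(C_0^2h)^p$. Moreover, for every unit vector $u$, every $\mathcal F_t$-measurable scalar $z$ and every $s\ge h^{-1/4}$,

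$$\Pr\{|u^\top W-z|\le s\sqrt h\mid\mathcal F_t\}\le C_0s^a. \tag{7}$$

**Assumption 2 (local excitation and noise).** We have $\|\xi_0\|_{L_{2p}}\le C_0$, and for all $i$, $t\ge0$ and $h\ge1$,

$$\mathbb E\Big[\sum_{k=t+1}^{t+l}X_{k,i}\,\Big|\,\mathcal F_t\Big]\ge\alpha P_i,\qquad 
\mathbb E\Big[\Big\|\sum_{k=t+1}^{t+h}\frac{x_{k,i}d_{k,i}}{1+\|x_{k,i}\|^2}\Big\|^{2p}\,\Big|\,\mathcal F_t\Big]\le(C_0^2h)^p .$$

The first inequality is Guo's conditional excitation condition [20], restricted to $S_i$. The second is a conditional form of the weak dependence condition in [1].

A system is *regular* if it satisfies Assumptions 1 and 2. It is *open-loop* if it satisfies Assumption 1 and all its regressors and disturbances are $\mathcal F_0$-measurable. It is *admissible* if it is regular or open-loop. Privacy will hold for all admissible systems, and accuracy for the regular ones.

**Remark 2.** In an open-loop system, the regressors in $S_i$ and the disturbances are arbitrary. For such systems, (P1) is $(0,\varepsilon)$-differential privacy against adding *any* deterministic sequences to the outputs, of any size, at all agents and all times. This includes the $\delta$-adjacent changes of [1] and all deterministic shifts of the parameter trajectory. The probability is taken over the drift as well as over the algorithm.

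The next lemma shows that Assumption 1 needs neither independence nor a density. Estimates of this type are studied in [21]; we include a short proof.

**Lemma 2.** *Let $\{\omega_k\}$ be martingale differences with $\mathbb E[\omega_k\omega_k^\top\mid\mathcal F_{k-1}]\ge cI$ for some $c>0$, and with uniformly bounded conditional moments of order $\max\{2p,3\}$. Then Assumption 1 holds for some $C_0$ and $a$.*

**Proof.** The moment bound follows from Burkholder's inequality. For (7), let the conditional variances of $u^\top\omega_k$ lie in $[c,c']$. Put $a=c/c'$ and $f(\tau,x)=\tau^{-a/2}e^{-x^2/(2c'\tau)}$. For $v\in[c,c']$,

$$-f_\tau+\frac v2f_{xx}=f\cdot\Big[\frac{c-v}{2c'\tau}+\frac{x^2}{2c'\tau^2}\Big(\frac v{c'}-1\Big)\Big]\le0 .$$

For $\tau\ge1$, both $|f_{xxx}|$ and $|f_{\tau\tau}|$ are at most $C\tau^{-(a+3)/2}$.

Let $\rho=s\sqrt h\ge1$, $\tau_j=\rho^2+h-j$ and $Y_j=u^\top\sum_{k=t+1}^{t+j}\omega_k-z$. By Taylor's formula, the conditional mean increment of $f(\tau_j,Y_j)$ is at most $C\tau_{j+1}^{-(a+3)/2}$. Summing over $j$ gives

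$$\rho^{-a}e^{-1/(2c')}\Pr\{|Y_h|\le\rho\mid\mathcal F_t\}\le h^{-a/2}+C\rho^{-a-1}.$$

Since $1/\rho\le s$, the probability is at most $C(s^a+s)$. This proves (7) for $s\le1$, and the case $s>1$ is trivial. ∎

### 3.3. Choice of the design constants

Put $\alpha_0=\alpha/(4l)$, $C_1=3C_0/\alpha_0$ and $\beta=\frac12(48(m+1))^{-2m}$. First choose $M\ge8m/\kappa$ so large that

$$\frac{1+16m^2C_0^2}{M}+C_0\Big(\frac2{\kappa\sqrt M}\Big)^a\le\frac\beta2. \tag{8}$$

Then choose a prime $q>M^m$, and finally integers $\Lambda\ge M$ and $\nu$ with

$$\frac{(m+1)C_1^2}{\Lambda^2}\le\min\Big\{\frac\beta2,\frac\vartheta4\Big\},\qquad \nu\ge\max\{6m\log_2q,\ 8p\,\vartheta^{-2}\ln q\}. \tag{9}$$

In Sections 4 and 5, $\gamma\le\gamma_0$, where $\gamma_0\le1/\max\{l,2n^2\}$ is sufficiently small. The constants $\gamma_0,c,C$ depend only on the model constants and on $S_1,\dots,S_n$. The values of $c$ and $C$ may change from line to line.

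## 4. Privacy analysis

We first describe the local estimates.

**Lemma 3.** *For an admissible system, an excited agent has*

$$z_{\tau,i}=P_i\xi_\tau+o_{\tau,i}+e_{\tau,i},$$

*where $o_{\tau,i}$ is $\mathcal F_0$-measurable and can be taken to be zero for regular systems. With $e_{\tau,i}=0$ for an agent that is not excited,*

$$\mathbb E[\|e_{\tau,i}\|^{2p}\mid\mathcal F_{\tau-L}]\le(C_1^2\gamma)^p,\qquad \Pr\{\|e_{\tau,i}\|>\Delta\mid\mathcal F_{\tau-L}\}\le C_1^2/\Lambda^2. \tag{10}$$

**Proof.** For an excited agent, $G_{\tau,i}^\dagger G_{\tau,i}=P_i$ and $\|G_{\tau,i}^\dagger\|\le1/(\alpha_0B)$. Hence

$$z_{\tau,i}-P_i\xi_\tau=G_{\tau,i}^\dagger\sum_kX_{k,i}(\xi_k-\xi_\tau)+G_{\tau,i}^\dagger\sum_k\frac{x_{k,i}d_{k,i}}{1+\|x_{k,i}\|^2}.$$

On the event of excitation, the first term has conditional $L_{2p}$ norm at most $C_0\gamma\sqrt B/\alpha_0$. For an open-loop system, take the second term as $o_{\tau,i}$. For a regular system, its conditional norm is at most $C_0/(\alpha_0\sqrt B)$.

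The first bound in (10) now follows from $1/\gamma\le B\le2/\gamma$. The second follows from Chebyshev's inequality and $\Delta\ge\Lambda\sqrt\gamma$. ∎

Let $\mathcal H_\tau$ be generated by $\mathcal F_\tau$ and the uniform symbols drawn in Step 2 up to time $\tau$. These draws are independent of the data. The conditional bounds above therefore remain valid given $\mathcal H_{\tau-L}$.

**Lemma 4 (unpredictability).** *Consider an admissible system. Let $\chi_j$ be the symbol stored by agent $i_j$ in the slot ending at $\tau$. For all $\lambda\in\mathbb F_q^r\setminus\{0\}$ and $\chi\in\mathbb F_q$,*

$$\Pr\Big\{\sum_{j=1}^r\lambda_j\chi_j=\chi\,\Big|\,\mathcal H_{\tau-L}\Big\}\le\beta .$$

**Proof.** Divide $[0,1)^r$ into $M^r<q$ equal cubes. Two of the $q$ points $h\lambda/q\bmod1$, $0\le h<q$, lie in the same cube. After multiplying the equation by a nonzero element of $\mathbb F_q$, we may thus represent $\lambda$ by integers with $|\lambda_j|\le q/M$.

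The event that the equation holds while some agent with $\lambda_j\ne0$ is not excited has conditional probability at most $1/q\le1/M$. The event that $\|e_{\tau,i_j}\|>\Delta$ for some $j$ has conditional probability at most $\beta/2$, by (9) and (10).

Suppose that the equation holds and neither event occurs. Put $w=\sum_{j=1}^r\lambda_jv_j$. By Lemma 3, $w^\top\xi_\tau$ is within $2\Delta\|\lambda\|_1$ of an $\mathcal F_0$-measurable translate of $q\Delta\mathbb Z$. By (3),

$$\kappa\|\lambda\|_1\le\|w\|\le\|\lambda\|_1\le mq/M .$$

Consequently $Y=w^\top(\xi_\tau-\xi_{\tau-L})/\|w\|$ is within $2\Delta/\kappa$ of an $\mathcal F_{\tau-L}$-measurable arithmetic progression with spacing at least $\Delta M/m$.

Let $z$ be a point of this progression nearest to zero. All other points have absolute value at least $\Delta M/(2m)$. Since $M\ge8m/\kappa$, we have

$$|Y-z|\le2\Delta/\kappa\qquad\text{or}\qquad|Y|\ge\Delta M/(4m).$$

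Now $\gamma\sqrt L=\Delta\sqrt M$ and $L\ge M^2$. Thus (7) applies with $s=2/(\kappa\sqrt M)$ and bounds the conditional probability of the first alternative by $C_0s^a$. Chebyshev's inequality bounds that of the second by $16m^2C_0^2/M$. Adding the four bounds and using (8) proves the lemma. ∎

Write $N_\sigma=N_t$ when $\sigma$ belongs to epoch $t$. Different pairs $\sigma$ use disjoint slots. Applying Lemma 4 slot by slot gives

$$\Pr\{A_\sigma\lambda_\sigma=u_\sigma\text{ for all }\sigma\in\mathcal J\}\le\prod_{\sigma\in\mathcal J}\beta^{N_\sigma} \tag{11}$$

for every finite set $\mathcal J$, all fixed nonzero vectors $\lambda_\sigma$, and all fixed vectors $u_\sigma$.

**Theorem 1.** *Suppose that (2) holds, $\gamma\le\gamma_0$ and $\varepsilon\in(0,1)$. Then Algorithm 1 is $\varepsilon$-private on the class of all admissible systems. For each of them, the law of $T$ is within total variation distance $\varepsilon/7$ of the law of independent uniform symbols.*

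**Proof.** *Step 1: counting records.* Let $R_\sigma$ be the number of records issued for a pair $\sigma$ of epoch $t$. By (6), at most $3mJ_{t+1}\le6mN_\sigma/\nu$ of them carry digits. Together with (9), this gives $q^{R_\sigma}\le q(48(m+1))^{N_\sigma}$. Hence

$$\eta_\sigma:=q^{2m(R_\sigma+1)}\beta^{N_\sigma}\le q^{4m}2^{-N_\sigma}.$$

By (4),

$$\sum_\sigma\eta_\sigma\le2nq^{4m}\sum_t2^{-J_t}\le\frac{\varepsilon^2}{28},\qquad\text{so}\qquad \eta:=\prod_\sigma(1+\eta_\sigma)-1\le\frac{\varepsilon^2}{14}. \tag{12}$$

*Step 2: densities.* Order the records by the time of their seeds, and for now let $T$ contain only a finite initial segment of them. Let $D$ denote all the randomness of the system together with the uniform draws in Step 2 of the algorithm. The seeds $g=(g_s)$ are independent of $D$.

Suppose that record $s$ belongs to $\sigma(s)$ and has $r_s$ entries. Its value is

$$H_s(D,g)=g_sA_{\sigma(s)}(D)+\big(\mu_s(D,g_1,\dots,g_{s-1}),0,\dots,0\big).$$

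This representation is valid even after a failed reconciliation, because a digit is determined before its seed is drawn.

Let $\pi$ be the uniform law on the possible values $(g,h)$ of $T$. Given $D$, the density of $T$ with respect to $\pi$ is

$$f_D(g,h)=\prod_sq^{r_s}\mathbf 1\{h_s=H_s(D,g)\}.$$

Let $D'$ and $D''$ be independent copies of $D$, and put

$$K_2=\int f_Df_{D'}\,d\pi,\qquad K_3=\int f_Df_{D'}f_{D''}\,d\pi .$$

We claim that

$$\mathbb E[\,|K_2-1|\mid D]\le\eta,\qquad \mathbb E[K_3\mid D]\le1+\eta. \tag{13}$$

*Step 3: proof of (13).* We have

$$K_2=\mathbb E_g\prod_sq^{r_s}\mathbf 1\{H_s(D,g)=H_s(D',g)\}.$$

Write $A'_\sigma=A_\sigma(D')$ and $A''_\sigma=A_\sigma(D'')$. Call $\sigma$ deficient if $A'_\sigma-A_\sigma$ does not have full column rank.

If $\sigma(s)$ is not deficient, then $g_s(A'_{\sigma(s)}-A_{\sigma(s)})$ is uniform, so factor $s$ has conditional mean one given the earlier seeds. Otherwise the factor is at most $q^m$. Integrating the seeds in reverse order, we find that $K_2=1$ if no pair is deficient. In all cases $0\le K_2\le\prod_{\sigma\text{ deficient}}q^{mR_\sigma}$. Therefore

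$$|K_2-1|\le\sum_{\mathcal J\ne\emptyset}\ \prod_{\sigma\in\mathcal J}q^{mR_\sigma}\mathbf 1\{\sigma\text{ is deficient}\}.$$

Deficiency means that $A'_\sigma\lambda_\sigma=A_\sigma\lambda_\sigma$ for one of fewer than $q^m$ nonzero vectors $\lambda_\sigma$. By (11), given $D$, all members of $\mathcal J$ are deficient with probability at most $\prod_{\sigma\in\mathcal J}q^m\beta^{N_\sigma}$. This proves the first bound in (13).

For $K_3$, call $\sigma$ deficient if $[A'_\sigma-A_\sigma,\ A''_\sigma-A_\sigma]$ does not have full column rank. The same integration gives $K_3\le\prod_{\sigma\text{ deficient}}q^{2mR_\sigma}$. Deficiency now means that

$$A'_\sigma\lambda'_\sigma+A''_\sigma\lambda''_\sigma=A_\sigma(\lambda'_\sigma+\lambda''_\sigma)$$

for one of fewer than $q^{2m}$ nonzero pairs $(\lambda'_\sigma,\lambda''_\sigma)$.

Fix such a pair for each $\sigma\in\mathcal J$. Given $(D,D')$, apply (11) to $D''$ for the equations with $\lambda''_\sigma\ne0$. The remaining equations do not involve $D''$, and (11) applies to $D'$ for them. Thus all members of $\mathcal J$ are deficient with conditional probability at most $\prod_{\sigma\in\mathcal J}q^{2m}\beta^{N_\sigma}$. Summing over all $\mathcal J$, including the empty set, proves the second bound in (13).

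*Step 4: property (P1).* For a square-integrable function $\varphi$ of $D$, put $F_\varphi=\mathbb E[\varphi(D)f_D]$. In particular, $F_1$ is the density of $T$. By the symmetry of $K_2$, the inequality $2|uv|\le u^2+v^2$, and (13),

$$\int(F_\varphi-\mathbb E\varphi)^2d\pi=\mathbb E[\varphi(D)\varphi(D')(K_2-1)]\le\eta\,\mathbb E\varphi^2. \tag{14}$$

Taking $\varphi=1$ shows that the law of $T$ is within $\sqrt\eta/2\le\varepsilon/7$ of $\pi$. Since $\pi$ does not depend on the system, (P1) follows.

*Step 5: property (P2).* By (13),

$$\mathbb E[(F_1(T)-1)^2\mid D]=\mathbb E[K_3-2K_2+1\mid D]\le3\eta .$$

Hence $\Pr\{F_1(T)<1/2\mid D\}\le12\eta$.

Let $\mathbb E\varphi=0$. On $\{F_1(T)\ge1/2\}$ we use $\mathbb E[\varphi\mid T]=F_\varphi(T)/F_1(T)$, and on the complement we use Jensen's inequality. With (14), this gives

$$\mathbb E\big(\mathbb E[\varphi\mid T]\big)^2\le2\int F_\varphi^2\,d\pi+\mathbb E\big[\varphi^2\mathbf 1\{F_1(T)<1/2\}\big]\le14\eta\,\mathbb E\varphi^2\le\varepsilon^2\,\mathbb E\varphi^2 .$$

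This is (P2).

No bound above depends on the number of records. Total variation for the infinite transcript is the supremum over its finite initial segments, and the conditional expectations of $\varphi$ converge in $L_2$. All conclusions therefore hold for the infinite transcript. ∎

## 5. Stability analysis

Throughout this section the system is regular.

**Lemma 5.** *For $\gamma\le\gamma_0$ and every slot end $\tau\ge L$,*

$$\Pr\{\text{agent }i\text{ is not excited}\mid\mathcal F_{\tau-L}\}\le\min\Big\{\frac{\vartheta}{4(m+1)},\Big(\frac\gamma4\Big)^p\Big\},\qquad \|z_{\tau,i}-P_i\xi_\tau\|_{L_{2p}}\le C\sqrt\gamma .$$

**Proof.** The window of length $B$ contains $\lfloor B/l\rfloor$ consecutive blocks of length $l$. Take the conditional mean of each block sum of $X_{k,i}$, given the past before that block. By Assumption 2, these means add up to at least $2\alpha_0BP_i$.

The centered block sums are bounded martingale differences supported on $S_i$. By Azuma's inequality applied entrywise, their total exceeds $\alpha_0B$ in norm with conditional probability at most $2m^2e^{-cB}$. Since $B\ge1/\gamma$, the first claim holds for small $\gamma_0$.

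Put $E_\tau=\|z_{\tau,i}-P_i\xi_\tau\|_{L_{2p}}$. The first claim, Lemma 3 and Assumption 1 give

$$E_\tau\le C_1\sqrt\gamma+\tfrac12\sqrt\gamma\,E_{\tau-L}+C_0\gamma\sqrt L,\qquad E_0\le C_0 .$$

Since $L\le C/\gamma$, the second claim follows. ∎

**Lemma 6.** *For $t\ge2$, the probability that some reconciliation after epoch $t-1$ fails is at most $4nq^{-2pJ_t}$.*

**Proof.** Fix a link and write $N=N_{t-1}$. Call one of its slots good if all $r+1$ agents are excited and satisfy $\|e_{\tau,i_j}\|\le\Delta$. In a good slot, the relation $\sum_jv_j=0$ gives

$$\sum_{j=0}^r\lfloor v_j^\top z_{\tau,i_j}/\Delta\rfloor\in(-2(r+1),r+1].$$

The corresponding entry of $\bar c$ is therefore in $\mathcal Z$.

By (9), (10) and Lemma 5, each slot fails to be good with conditional probability at most $\vartheta/2$. The Azuma–Hoeffding inequality gives $\Pr\{\bar c\notin\mathcal E_{t-1}\}\le e^{-\vartheta^2N/2}$. Moreover,

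$$|\mathcal E_{t-1}|\le2^N(3m+3)^Nq^{\vartheta N}=(12(m+1))^N .$$

A fixed wrong candidate passes all the checks of Step 3 with probability at most $(24(m+1))^{-N}$. The link therefore fails with probability at most $e^{-\vartheta^2N/2}+2^{-N}\le2e^{-\vartheta^2N/2}$. Finally, use $N\ge\nu J_t/2$ and (9), and sum over the links. ∎

**Theorem 2.** *Suppose that (2) holds. There are $\gamma_0>0$ and $C$, depending only on the model constants and the subspaces, such that for all $\gamma\le\gamma_0$, all $\varepsilon\in(0,1)$ and every regular system, Algorithm 1 satisfies*

$$\max_i\|\hat\xi_{k,i}-\xi_k\|_{L_p}\le C\sqrt\gamma\qquad\text{for all }k\ge\frac C\gamma\log\frac1{\gamma\varepsilon}.$$

**Proof.** Fix an epoch $t\ge2$, a basis vector $b$ and an agent. A frame has at most $C/\gamma$ steps, so $\tau_j\le CtJ_t/\gamma$. Lemma 5 and Assumption 1 give

$$\|U_j\|_{L_{2p}}^2\le C2^{\ell_j}\quad(j\ge1),\qquad \|Z_j\|_{L_{2p}}^2\le C(\gamma^{-1}+tJ_t)\le Cq^{J_t}. \tag{15}$$

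The last inequality uses $q^{J_t}\ge J_t2^{J_t}$ and (4).

Let $\mathcal S$ be the event that all reconciliations after epoch $t-1$ succeed. On $\mathcal S$, every digit of epoch $t$ is read correctly. Hence

$$|\hat U_j-U_j|\le2|U_j|\,\mathbf 1\{|U_j|\ge q^{\ell_j}/2\}\le4U_j^2q^{-\ell_j}.$$

The chain $j\to j-2^s\to\dots\to0$ uses each value of $s$ at most once. By (15) and $q>8$,

$$\|(\hat Z_j-Z_j)\mathbf 1_{\mathcal S}\|_{L_p}\le C+C\sum_{s\ge0}(2/q)^{s+1}\le C .$$

Whether or not $\mathcal S$ occurs, $|\hat Z_j|\le q^{J_t}$. By Hölder's inequality, (15) and Lemma 6,

$$\|(\hat Z_j-Z_j)\mathbf 1_{\mathcal S^c}\|_{L_p}\le Cq^{J_t}\Pr(\mathcal S^c)^{1/(2p)}\le C .$$

With Lemma 5, we obtain $\|\sqrt\gamma\hat Z_j-b^\top\xi_{\tau_j}\|_{L_p}\le C\sqrt\gamma$ for each vector $b$ of the fixed basis.

After the first $J_1+2$ frames, the estimate in use is at most two frames old. During that time the parameter moves by at most $C\sqrt\gamma$ in $L_p$. Since $J_1\le C\log(1/(\gamma\varepsilon))$, the theorem follows. ∎

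**Remark 3.** A failed reconciliation affects only one epoch, so no acknowledgment is needed. This matters because an acknowledgment would itself disclose information about the data.

## 6. Necessity and optimality

The results of this section apply to all algorithms in the sense of Section 2.1.2, with messages of arbitrary size.

Fix deterministic regressors $x_{k,i}\in S_i$ with $\|x_{k,i}\|\le1$. For a matrix $Q>0$, let $\mathsf G(Q)$ be the system with $\xi_0=0$, i.i.d. $N(0,Q)$ drift, and independent $N(0,1)$ disturbances. Let $\mathsf O(Q)$ be the class obtained by replacing these disturbances with arbitrary deterministic sequences.

For suitable model constants, every member of $\mathsf O(Q)$ is open-loop. If the regressors of each agent cycle through an orthonormal basis of $S_i$, then $\mathsf G(Q)$ is regular for suitable model constants.

**Lemma 7.**

*(i) Let $X$ and $X'$ be independent. Suppose that the data and random numbers of the agents in $I$ are functions of $X$, and those of the other agents are functions of $X'$. Then $X$ and $X'$ are conditionally independent given $T_k$.*

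*(ii) Let $0<\varrho<1$, and suppose that an algorithm satisfies (P1) on $\mathsf O(\varrho Q)$. In $\mathsf G(Q)$, write $\xi=\theta+\xi'$, where $\theta$ and $\xi'$ are independent Gaussian walks with step covariances $(1-\varrho)\gamma^2Q$ and $\varrho\gamma^2Q$. Then*

$$\mathrm{TV}(P_{\theta,T},\,P_\theta\otimes P_T)\le\varepsilon .$$

**Proof.** Part (i) is a standard property of public discussion [8,9]. Suppose that $X$ and $X'$ are independent given the messages so far. Given these messages, the next one is a function of only one of $X$ and $X'$. Conditioning on it preserves the independence, and the claim follows by induction.

For (ii), condition on $(\theta,d)$. The data are then those of the member of $\mathsf O(\varrho Q)$ with parameter $\xi'$ and disturbances $x_{k,i}^\top\theta_k+d_{k,i}$. Any two of the resulting laws of $T$ are within $\varepsilon$. Averaging proves the claim. ∎

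**Theorem 3.** *Suppose that $\mathbb R^m=S_I\oplus S_{I^c}$ for a nonempty proper set $I$. Let $V=[V_1,V_2]$, where the columns of $V_1$ and $V_2$ are orthonormal bases of $S_I$ and $S_{I^c}$, and put $Q=(VV^\top)^{-1}$. On $\mathsf G(Q)$, every algorithm satisfies, for all $k$, $i\in I$ and $j\notin I$,*

$$\mathbb E\|\xi_k-\mathbb E[\xi_k\mid T_k]\|^2\le\|V^{-1}\|^2\big(\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2+\mathbb E\|\hat\xi_{k,j}-\xi_k\|^2\big). \tag{16}$$

*If the right side is $o(k)$, then for every $\varepsilon<1$, (P2) fails on $\mathsf G(Q)$ and (P1) fails on $\mathsf O(Q/2)$.*

**Proof.** The vector $V^\top\omega_k$ is standard Gaussian, so the walks $V_1^\top\xi$ and $V_2^\top\xi$ are independent. Let $X$ consist of $V_1^\top\xi$ and the disturbances and random numbers of the agents in $I$. Define $X'$ in the same way for $I^c$. Lemma 7(i) gives

$$\mathbb E[V_1^\top\xi_k\mid X',T_k]=\mathbb E[V_1^\top\xi_k\mid T_k].$$

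Since $\hat\xi_{k,j}$ is a function of $(X',T_k)$, the eavesdropper estimates $V_1^\top\xi_k$ at least as well as agent $j$. Likewise, it estimates $V_2^\top\xi_k$ at least as well as agent $i$. Adding the two inequalities proves (16).

Now suppose that the right side of (16) is $o(k)$. Each coordinate of $V^\top\xi_k$ has variance $\gamma^2k$, so (P2) fails.

Put $\xi_k^*=\mathbb E[\xi_k\mid T_k]$. For fixed $R$, the vector $h^{-1/2}(\theta_{sh},\xi^*_{sh})_{s\le R}$ converges in law to $(\theta_s,\xi_s)_{s\le R}$ as $h\to\infty$. Total variation is lower semicontinuous under weak convergence. If (P1) held, Lemma 7(ii) would therefore put the joint law of $(\theta_s)_{s\le R}$ and $(\xi_s)_{s\le R}$ within $\varepsilon$ of the product of its marginals.

The increments of these two walks form $R$ i.i.d. correlated Gaussian pairs. By the law of large numbers, that distance tends to one as $R\to\infty$, which is a contradiction. ∎

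**Corollary 1.** *For given subspaces and a connected graph, the following are equivalent.*

*(a) Condition (2) holds.*

*(b) For all model constants with $p=2$, there are $\gamma_0,C$ with the following property. For every $\gamma\le\gamma_0$ and $\varepsilon\in(0,1)$, some algorithm is $\varepsilon$-private on the admissible systems and has $\limsup_k\max_i\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2\le C\gamma$ on every regular system.*

*(c) For all model constants with $p=2$, there are $\gamma>0$, $\varepsilon<1$ and an algorithm that satisfies at least one of (P1) and (P2) on the admissible systems, and has $\max_i\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2=o(k)$ on every regular system.*

**Proof.** Theorems 1 and 2 show that (a) implies (b), and (b) clearly implies (c).

Assume (c), and use the cyclic regressors described above. If the subspaces do not span $\mathbb R^m$, then in $\mathsf G(I_m)$ a unit direction orthogonal to all of them is independent of the data. The mean square error is then at least $\gamma^2k$, contradicting (c). If they span but (2) fails, choose the model constants so that $\mathsf G(Q)$ is regular and $\mathsf O(Q/2)$ is admissible. Theorem 3 then contradicts (c). ∎

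Next we show that the order $\sqrt\gamma$ cannot be improved by any number of agents. The proof adapts the conditional independence test of Tyagi and Watanabe [22].

**Theorem 4.** *Let $\gamma\le1/4$. Suppose that an algorithm satisfies (P1) on $\mathsf O(I_m/400)$ with $\varepsilon\le1/4$. Then on $\mathsf G(I_m)$, for every $n$ and every agent $i$,*

$$\limsup_{k\to\infty}\mathbb E\|\hat\xi_{k,i}-\xi_k\|^2\ge\frac{m^{3/2}\gamma}{6400}.$$

**Proof.** Let $E$ be a finite number larger than the limit superior; if there is none, there is nothing to prove. Put $h=\lceil1600E/(m\gamma^2)\rceil$. Choose $k_0$ such that the mean square error is at most $E$ from time $k_0$ on. Let $K=k_0+Rh$ and $N=mR$, where $R$ is large.

Split $\xi=\theta+\xi'$ as in Lemma 7(ii), with $\varrho=1/400$. Let $\Theta\in\mathbb R^N$ list the increments of $\theta$ over the $R$ blocks of length $h$ after $k_0$, divided by $\gamma\sqrt h$. Define $\hat\Theta$ in the same way from the estimates of agent $i$. Then

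$$\|\hat\Theta-\Theta\|_{L_2}\le\frac{\sqrt N}{20}+\frac{2\sqrt{RE}}{\gamma\sqrt h}\le\frac{\sqrt N}{10}.$$

Thus $\|\hat\Theta-\Theta\|\le\sqrt N/5$ with probability at least $3/4$.

The vector $\Theta$ is Gaussian with covariance $(1-\varrho)I_N$, and a ball of radius $\sqrt N/5$ has volume at most $(2\pi e/25)^{N/2}$. Every such ball therefore has $P_\Theta$-measure at most

$$\Big(\frac e{25(1-\varrho)}\Big)^{N/2}\le e^{-N}. \tag{17}$$

*A comparison law.* Let $Y_j$ be the outputs of agent $j$ up to time $K$. Let $P$ be the joint law of $\theta$, all the $Y_j$ and all random numbers. Let $P'$ be obtained by replacing $Y_i$ with an independent copy. We run the same algorithm under both laws. Given $\xi$, the sequence $Y_i$ is independent of the other variables. Hence the relative entropy is bounded by a mutual information:

$$\mathrm{KL}(P\|P')\le I(Y_i;\xi)=\tfrac12\sum_{k=1}^K\ln(1+s_k),\qquad s_k=x_{k,i}^\top\Pi_kx_{k,i}.$$

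Here $\Pi_k$ is the prediction covariance of the Kalman filter that uses only $Y_i$. It satisfies

$$\Pi_{k+1}=\Pi_k-\frac{\Pi_kx_{k,i}x_{k,i}^\top\Pi_k}{1+s_k}+\gamma^2I_m,\qquad\Pi_1=\gamma^2I_m .$$

Taking traces and using $s_k\le\|\Pi_kx_{k,i}\|$ gives $\sum_{k\le K}s_k^2/(1+s_k)\le m\gamma^2K$. Since $\ln(1+s)\le s/\sqrt{1+s}$, the Cauchy–Schwarz inequality yields

$$\mathrm{KL}(P\|P')\le K\gamma\sqrt m/2. \tag{18}$$

*A test between the two laws.* Let $P'_u$ be a regular conditional law of $\Theta$ given $T_K=u$ under $P'$. Using jointly measurable densities with respect to $P'_u+P_\Theta$, choose sets $\Gamma_u$ such that $P'_u\le4P_\Theta$ on $\Gamma_u$ and $P'_u\ge4P_\Theta$ on its complement. Then $P_\Theta(\Gamma_u)\ge3/4$ for every $u$. Consider the event

$$\mathcal A=\{\Theta\in\Gamma_{T_K},\ \|\hat\Theta-\Theta\|\le\sqrt N/5\}.$$

Lemma 7(ii) gives $P(\mathcal A)\ge3/4-\varepsilon-1/4\ge1/4$. Under $P'$, the vectors $\hat\Theta$ and $\Theta$ are independent given $T_K$, by Lemma 7(i). Thus (17) gives $P'(\mathcal A)\le4e^{-N}$. By the data processing inequality,

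$$\mathrm{KL}(P\|P')\ge P(\mathcal A)\ln\frac1{P'(\mathcal A)}-\ln2\ge\frac{mR-\ln4}4-\ln2 .$$

Comparing with (18) and letting $R\to\infty$, we get $h\ge\sqrt m/(2\gamma)\ge2$. Hence

$$\frac{1600E}{m\gamma^2}\ge h-1\ge\frac{\sqrt m}{4\gamma},$$

which proves the theorem. ∎

**Remark 4.** Without privacy, $n$ agents with $m=1$ and $x_{k,i}=1$ can pool their outputs over a complete graph. The Kalman filter then has mean square error at most $\gamma/\sqrt n$. Theorem 4 identifies the price of privacy. Cooperation can still supply the directions that an agent does not observe, but it can no longer average the noise away.

## 7. Examples

**Example 1 (one direction per agent).** Let the $S_i$ be lines in general position. Cooperative excitation holds when $n\ge m$. Condition (2) holds exactly when $n\ge m+1$. Thus one additional sensor takes the network from the complete disclosure of Theorem 3 to privacy for all time.

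**Example 2 (feedback).** Let $m=2$, and let agent $i$ operate the loop

$$y_{k,i}=\xi_k^{(1)}y_{k-1,i}+\xi_k^{(2)}u_{k-1,i}+d_{k,i},\qquad u_{k,i}=-K_iy_{k,i}.$$

Suppose that the initial values are deterministic, the drift is as in Lemma 2, and the disturbances are i.i.d. standard Gaussian and independent of the drift. The regressor $y_{k-1,i}(1,-K_i)^\top$ stays on a line, so no agent can identify the parameter alone.

The fresh disturbance keeps $|y_{k-1,i}|\ge1$ with conditional probability bounded below, and the normalized noise terms are martingale differences. Assumption 2 therefore holds with $l=2$, whether or not the loops are stable. Two agents with distinct gains are cooperatively excited but violate (2). Three agents with distinct gains satisfy (2), so Theorems 1 and 2 apply.

**Example 3 (coordinate sensors).** Suppose that each agent observes one coordinate of $\xi_k\in\mathbb R^3$, with every coordinate observed, as in the simulations of [1]. Condition (2) fails however many agents there are, and Theorem 3 applies with isotropic drift. Adding one agent that excites the direction $(1,1,1)^\top$ makes (2) hold.

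## 8. Concluding remarks

For agents that excite fixed known subspaces, condition (2) decides whether every slow nondegenerate drift can be tracked forever in private. When it holds, the optimal error order is attained with a constant independent of the privacy level. When the subspaces span but it fails, some Gaussian drift forces every algorithm to let the eavesdropper track as well as the agents, up to a constant.

Algorithm 1 establishes feasibility and is not yet a practical design. Its constants are very large, and the search in Step 3 is polynomial in $k/(\gamma\varepsilon)$ with a high degree. The results also do not cover eavesdroppers with their own measurements, curious agents inside the network, or subspaces that change with time. Finding the exact condition in these settings remains open.
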